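\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pto}{\xrightarrow{\,p\,}}

\begin{document}

\title{Memorization in Wasserstein Gradient Flows\\
of the Discrepancy with Distance Kernel on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memorization in MMD Flows on the Line}
\institute{}
\maketitle

\begin{abstract}
We determine when and where the Wasserstein gradient flow of the maximum mean
discrepancy with kernel $-|x-y|$ copies its data, if its target is the empirical
measure of $n$ independent samples from $\nu\in\P_2(\R)$.
At time $\tau\log n$, the flow is close in total variation to the empirical
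measure where the density of $\nu$ exceeds $1/(2\tau)$, and to $\nu$ itself
elsewhere. The threshold is halved where the distribution functions of $\nu$
and of the initial measure agree. Neither measure needs any regularity.
Consequently, stopping at time $t_n$ gives a universally consistent density
estimator exactly if $1\ll t_n\ll\log n$.
The atom at a typical data point appears at a time with Gumbel fluctuations,
and its mass obeys an explicit universal law.
For positive Lipschitz densities on an interval and a Dirac measure in this
interval as starting point, the best total variation error over all times is
$n^{-1/(2+\kappa)+o(1)}$, where $\kappa$ is the ratio of the largest to the
smallest value of the density.

\keywords{Maximum mean discrepancy \and Wasserstein gradient flows \and
Empirical measures \and Memorization \and Early stopping.}
\end{abstract}

%======================================================================
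\section{Introduction}

Wasserstein gradient flows of a maximum mean discrepancy (MMD) move an initial
measure towards a target and are used for generative modeling
\cite{AKSG,HWAH}. For the negative distance kernel, they can change the type of
a measure in finite time. Hertrich, Beinert, Gr\"af and Steidl \cite{HBGS}
computed the flow on the line for a Dirac target. In their example from
$\delta_{-1}$ to $\delta_0$, the measure has a density for $0<t\le\frac12$.
Afterwards it has an atom of mass $1-\frac1{2t}$ at the target point.
Duong, Stein, Beinert, Hertrich and Steidl \cite{DSBHS} described the flow for
every target on the line, gave a piecewise linear formula for discrete targets,
and found conditions on the target under which no atoms form.
On the line the kernel is the Coulomb kernel. For this kernel, exponential
convergence on the torus to targets with bounded positive density, and uniform
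convergence of the densities under a Dini condition, are known from
\cite{BV,CCCF}. Rosenzweig, Slep\v{c}ev and Wang \cite{RSW} treat targets with
$L_p$ densities on $\R^d$ and approximate the moving measure by particles on
bounded time intervals.

In practice, the distribution $\nu$ of interest is replaced by the empirical
measure $\nu_n$ of $n$ samples. An atom of the flow then has a concrete
meaning: its mass is the probability of generating an exact copy of a data
point. The example in \cite{HBGS} is the case $n=1$, and it leads to the
following question.
\begin{quote}
\emph{What becomes of the time $\frac12$ and of the mass $1-\frac1{2t}$ for a
large sample, and does the flow find the density of $\nu$ before it copies the
data?}
\end{quote}
Convergence in the Wasserstein distance or in the MMD does not decide this,
since $\nu_n\to\nu$ in both. We therefore work in total variation, where $\nu_n$
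has distance one from every atomless measure.

We answer the question for arbitrary $\nu$ and arbitrary initial measures in
$\P_2(\R)$. If $\rho$ is the density of $\nu$, a data point $x$ is in general
copied at time $\log n/(2\rho(x))$ to first order. In the region which has not
yet been copied, the flow recovers $\rho$ in $L_1$ (Theorem~\ref{thm:main}).
We then resolve the transition in a time window of order one
(Theorem~\ref{thm:window}) and find the exact exponent of the error under early
stopping (Theorem~\ref{thm:rate}). This exponent depends on
$\max\rho/\min\rho$ and does not improve with the smoothness of $\rho$.

Our starting point is the pointwise description of the flow in \cite{DSBHS}.
To our knowledge, its behavior for large random samples has not been determined
before. Generalization followed by memorization is known in other generative
models, such as a linearized GAN \cite{YE} and diffusion models
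\cite{BUBM,LCPSM}. There it is explained by the spectrum of a linear training
dynamics. Here it comes from a harmonic sum of sample spacings, and the copies
are exact after a finite time.

\paragraph{Outline of the paper.}
Section~\ref{sec:flow} describes the flow towards an empirical measure, and
Section~\ref{sec:quant} provides a local estimate for empirical quantile
functions. The three theorems are proved in Sections~\ref{sec:mem},
\ref{sec:window} and \ref{sec:rate}. Section~\ref{sec:ex} contains examples and
Section~\ref{sec:conc} closing remarks.

%======================================================================
\section{MMD Flows with Empirical Targets}\label{sec:flow}

Let $\P_2(\R)$ be the Wasserstein space of probability measures with finite
second moment, and let $\lambda$ be the Lebesgue measure on $(0,1)$.
For $\mu\in\P_2(\R)$, we write $R_\mu(x)\coloneqq\mu((-\infty,x])$ and
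$Q_\mu(s)\coloneqq\min\{x:R_\mu(x)\ge s\}$. Then $\mu=(Q_\mu)_\#\lambda$, and
$Q_\mu(s)\le x$ is equivalent to $s\le R_\mu(x)$.
For finite measures, we set $\TV(\alpha,\beta)\coloneqq\frac12|\alpha-\beta|(\R)$.
The \emph{MMD functional} with target $\eta\in\P_2(\R)$ is
\[
 \F_\eta(\mu)\coloneqq-\frac12\int_\R\int_\R|x-y|\,\d(\mu-\eta)(x)\,\d(\mu-\eta)(y).
\]
It has a unique Wasserstein gradient flow from each $\mu_0\in\P_2(\R)$
\cite[Lem.~1]{HBGS}. By \cite[Thm.~3.5, Lem.~4.2--4.4]{DSBHS}, this flow is
$(g_t)_\#\lambda$, where $g$ is the unique strong solution in $L_2((0,1))$ of
\begin{equation}\label{eq:cauchy}
 \partial_tg_t(s)\in2s-2\bigl[R_\eta(g_t(s)-),R_\eta(g_t(s))\bigr],
 \qquad g_0=Q_{\mu_0}.
\end{equation}

We fix $\mu_0,\nu\in\P_2(\R)$ and write $R_0,Q_0$ and $R,Q$ for their
distribution and quantile functions. The samples are $X_i=Q(U_i)$ with
independent, uniformly distributed $U_i\in(0,1)$. Let $R_n,Q_n$ belong to
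$\nu_n\coloneqq\frac1n\sum_{i=1}^n\delta_{X_i}$, and let $G_n,V_n$ be the
distribution and quantile function of $\frac1n\sum_{i=1}^n\delta_{U_i}$. Thus
\[
 R_n=G_n\circ R,\qquad Q_n=Q\circ V_n .
\]
We denote by $\gamma_n$ the flow of $\F_{\nu_n}$ starting at $\mu_0$.
A \emph{label} is a number $s\in(0,1)$ with $ns\notin\mathbb Z$.
Its \emph{arrival time} is the oriented integral
\[
 T_n(s)\coloneqq\int_{Q_0(s)}^{Q_n(s)}\frac{\d y}{2(s-R_n(y))}\in[0,\infty).
\]
A label \emph{moves right} if $Q_0(s)<Q_n(s)$ and \emph{moves left} if
$Q_0(s)>Q_n(s)$. The reflection $x\mapsto-x$, $s\mapsto1-s$ exchanges the two
cases, so we write out all estimates for labels moving right.
The solution formula in the next lemma is the one of \cite[Sect.~5]{DSBHS} in
integral form.

\begin{lemma}\label{lem:flow}
We have $\gamma_n(t)=(g_t)_\#\lambda$, where $g_t(s)=Q_n(s)$ for $t\ge T_n(s)$,
while for $t<T_n(s)$ the point $g_t(s)$ between $Q_0(s)$ and $Q_n(s)$ is
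determined by
\begin{equation}\label{eq:implicit}
 \int_{Q_0(s)}^{g_t(s)}\frac{\d y}{s-R_n(y)}=2t .
\end{equation}
For $t>0$, the function $g_t$ is nondecreasing and the following holds.
\\
{\rm i)} The atomic part of $\gamma_n(t)$ is
$(Q_n)_\#(\lambda|_{\{T_n\le t\}})\le\nu_n$.
\\
{\rm ii)} For almost every $s$ which moves right and has $T_n(s)>t$,
\begin{equation}\label{eq:deriv}
 g_t'(s)\ge\bigl(s-R_n(g_t(s))\bigr)\int_{Q_0(s)}^{g_t(s)}\frac{\d y}{(s-R_n(y))^2}.
\end{equation}
\end{lemma}

\begin{proof}
The step function $s-R_n$ is positive to the left of $Q_n(s)$ and negative from
there on. Hence $t\mapsto g_t(s)$ is $2$-Lipschitz and fulfills
\eqref{eq:cauchy} with $\eta=\nu_n$ for all but finitely many $t$. So $g$ is the
strong solution. Let $s<s'$. As long as $g_t(s)>g_t(s')$, the inclusion
\eqref{eq:cauchy} gives $\partial_tg_t(s)<\partial_tg_t(s')$. Therefore
$g_t(s)\le g_t(s')$ for all $t$.

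i) It suffices to show that $g_t$ is injective on $\{T_n>t\}$. Let $s<s'$ lie in
this set. If both move in the same direction, then $g_t(s)=g_t(s')$ contradicts
\eqref{eq:implicit}, because for a fixed upper limit the integral is strictly
monotone in the label. Otherwise we have
$g_t(s)<Q_n(s)\le Q_n(s')<g_t(s')$ or $g_t(s)<Q_0(s)\le Q_0(s')<g_t(s')$.

ii) Outside a null set, $Q_0$ is continuous at $s$, $g_t$ is differentiable at
$s$, and $g_t(s)$ is not a data point. Labels $s'\ge s$ close to $s$ then move
right and have $T_n(s')>t$. Since $Q_0(s')\ge Q_0(s)$, we get
$\int_{Q_0(s)}^{g_t(s')}(s'-R_n(y))^{-1}\d y\ge2t$, with equality for $s'=s$.
The derivative of the integral at $s'=s$ is thus nonnegative, which is
\eqref{eq:deriv}. \qed
\end{proof}

In particular, the \emph{memorized mass}
\[
 M_n(t)\coloneqq\gamma_n(t)(\{X_1,\dots,X_n\})=\lambda(\{T_n\le t\}),\qquad t>0,
\]
is nondecreasing in $t$. We will also use the change of variables for monotone
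functions: if $g$ is nondecreasing and $0<g'<\infty$ on a Borel set
$E\subset(0,1)$, then $g_\#(\lambda|_E)$ has the Lebesgue density
\begin{equation}\label{eq:cov}
 f(g(s))=1/g'(s)\quad\text{for }s\in E,\qquad f=0\quad\text{outside }g(E).
\end{equation}

%======================================================================
\section{Empirical Quantile Functions}\label{sec:quant}

In this and the next section, the label $s$ is random, uniformly distributed and
independent of the sample. The symbols $\pto$, $o_p$, $O_p$ and the phrase
\emph{with high probability} (w.h.p.) refer to $\Prob\otimes\lambda$ and
$n\to\infty$. The derivative $q\coloneqq Q'$ exists and is finite almost
everywhere. We put
\[
 D(h)=D_{n,s}(h)\coloneqq Q_n(s)-Q_n(s-h),\qquad 0\le h<s .
\]
This is the length of the interval $\{y:0<s-R_n(y)\le h\}$. Hence, for
$0\le a<b<s$ and $\psi\ge0$,
\begin{equation}\label{eq:stieltjes}
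 \int_{\{y:\,a<s-R_n(y)\le b\}}\psi(s-R_n(y))\,\d y=\int_{(a,b]}\psi(h)\,\d D(h).
\end{equation}
By the following lemma, $D$ is almost linear on all scales between $1/n$ and $1$.
Averaging over the label makes smoothness assumptions unnecessary.

\begin{lemma}\label{lem:quant}
{\rm i)} For every Borel function $f\colon(0,1)\to\R$, we have
$f(V_n(s))-f(s)\pto0$. In particular, $Q_n(s)\pto Q(s)$.
\\
{\rm ii)} If $a_n\le b_n$, $na_n\to\infty$ and $b_n\to0$, then
$\varepsilon_n\coloneqq\sup_{a_n\le h\le b_n}|D(h)/h-q(s)|\pto0$.
\end{lemma}

\begin{proof}
i) The variable $V_n(s)$ is one of $U_1,\dots,U_n$ chosen at random, so it is
uniformly distributed. By the Glivenko--Cantelli theorem, $V_n(s)\pto s$. This
proves the claim for continuous $f$. By Lusin's theorem, a general $f$ agrees
with a continuous function outside a set of arbitrarily small measure $\delta$,
and each of $s$ and $V_n(s)$ lies in this set with probability $\delta$.

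ii) The order statistics of the $U_i$ are jointly distributed as
$(S_k/S_{n+1})_{k\le n}$, where $S_k$ are the partial sums of independent
standard exponential variables. For fixed $s$, the increment
$h'\coloneqq V_n(s)-V_n(s-h)$ then equals
$(S_{\lceil ns\rceil}-S_{\lceil ns\rceil-k})/S_{n+1}$ with $|k-nh|<1$.
As a process in $k$, the numerator has the law of $(S_k)_k$. The strong law of
large numbers gives $\sup_{a_n\le h\le b_n}|h'/h-1|\pto0$. Moreover,
\[
 \omega_n(u)\coloneqq\sup_{0<h'\le2b_n,\;h'<u}
 \Bigl|\frac{Q(u)-Q(u-h')}{h'}-q(u)\Bigr|\to0\quad\text{for a.e. }u,
\]
so $\omega_n(V_n(s))\pto0$, since $V_n(s)$ is uniform. Now use
$D(h)=Q(V_n(s))-Q(V_n(s)-h')$ and part i) with $f=q$. \qed
\end{proof}

%======================================================================
\section{Memorization along Level Sets}\label{sec:mem}

We define the density of $\nu$ and the \emph{critical time} by
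\[
 \rho(x)\coloneqq\liminf_{\delta\downarrow0}\frac{\nu([x-\delta,x+\delta])}{2\delta}
 \in[0,\infty],
 \qquad
 \tau_*(x)\coloneqq
 \begin{cases}
  \dfrac1{2\rho(x)},&R_0(x)\ne R(x),\\[2ex]
  \dfrac1{4\rho(x)},&R_0(x)=R(x),
 \end{cases}
\]
with $1/0=\infty$ and $1/\infty=0$. The singular part of $\nu$ is its
restriction to $\{\rho=\infty\}=\{\tau_*=0\}$.
Wherever $Q$ is differentiable, we have $\rho(Q(s))=1/q(s)$. If $q(s)>0$, then
$R(Q(s))=s$. If in addition $Q_0$ is continuous at $s$ and $Q(s)$ is not an atom of
$\mu_0$, then $R_0(Q(s))=s$ is equivalent to $Q_0(s)=Q(s)$. These two conditions
exclude only countably many points of $\{q>0\}$. Hence, for almost every $s$,
\begin{equation}\label{eq:taustar}
 \tau_*(Q(s))=
 \begin{cases}q(s)/2,&Q_0(s)\ne Q(s),\\ q(s)/4,&Q_0(s)=Q(s).\end{cases}
\end{equation}

\begin{proposition}\label{prop:arrival}
For all $\mu_0,\nu\in\P_2(\R)$, we have $T_n(s)/\log n\pto\tau_*(Q(s))$.
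\end{proposition}

\begin{proof}
If $Q_n(s)=Q_0(s)$, then $T_n(s)=0$, which is the asserted value for $q(s)=0$.
For $q(s)>0$ this event has vanishing probability, because $Q_n(s)\pto Q(s)$ and
$Q_n(s)\ne Q(s)$ almost surely. So we may restrict to labels moving right.

Let $k_n\coloneqq\sqrt{\log n}$ and $a_n\coloneqq k_n/n$, and apply
Lemma~\ref{lem:quant} with $b_n=1/k_n$. For $a_n<b\le1/k_n$, integration by parts
gives
\begin{equation}\label{eq:middle}
 \int_{(a_n,b]}\frac{\d D(h)}h
 =\Bigl[\frac{D(h)}h\Bigr]_{a_n}^b+\int_{a_n}^b\frac{D(h)}{h^2}\,\d h
 =q(s)\log\frac b{a_n}+o_p(\log n).
\end{equation}
The positive values of $s-R_n$ are at least $\theta/n$, where the fractional part
$\theta$ of $ns$ is uniformly distributed. Therefore
\begin{equation}\label{eq:inner}
 \int_{(0,a_n]}\frac{\d D(h)}h\le\frac{nD(a_n)}\theta
 \le\frac{k_n(q(s)+\varepsilon_n)}\theta=o_p(\log n).
\end{equation}
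Put $H_0\coloneqq s-R_n(Q_0(s))$. By \eqref{eq:stieltjes},
\begin{equation}\label{eq:sandwich}
 \mathbf 1_{\{b<H_0\}}\int_{(0,b]}\frac{\d D(h)}h
 \le2T_n(s)\le
 \int_{(0,b]}\frac{\d D(h)}h+\mathbf 1_{\{b<H_0\}}\frac{Q_n(s)-Q_0(s)}b .
\end{equation}
With $b=1/k_n$, the upper bound is $q(s)\log n+o_p(\log n)$. This settles the case
$q(s)=0$. If $Q_0(s)<Q(s)$, then $H_0\to s-R(Q_0(s))>0$, so the lower bound with
the same $b$ matches. If $Q_0(s)>Q(s)$, then w.h.p.\ the label does not move right.

It remains to treat $Q_0(s)=Q(s)$ and $q(s)>0$. Here $H_0=s-G_n(s)$, which is
positive for a label moving right. By the central limit theorem,
$n^{-1/2}/k_n<|s-G_n(s)|\le n^{-1/2}k_n$ w.h.p. We take $b=n^{-1/2}/k_n$ in the
lower bound of \eqref{eq:sandwich} and $b=n^{-1/2}k_n$ in the upper bound, and
obtain $2T_n(s)=\frac12q(s)\log n+o_p(\log n)$. In all cases the limit is
\eqref{eq:taustar}. \qed
\end{proof}

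The proposition locates the atoms. Our main result also identifies the remaining
part of the measure.

\begin{theorem}\label{thm:main}
Let $\mu_0,\nu\in\P_2(\R)$. Let $t_n\to\infty$ and
$t_n/\log n\to\tau\in[0,\infty)$, where $\nu(\{\tau_*=\tau\})=0$. Then, with
$A\coloneqq\{\tau_*<\tau\}$,
\[
 \E\,\TV\bigl(\gamma_n(t_n),\ \nu_n|_A+\nu|_{\R\setminus A}\bigr)\to0
 \qquad\text{and}\qquad
 \E\,|M_n(t_n)-\nu(A)|\to0 .
\]
\end{theorem}

The condition on $\tau$ fails for at most countably many values. For $\tau=0$, it
means that $\nu$ is absolutely continuous.

\begin{proof}
We write $g\coloneqq g_{t_n}$. The sets $B'\coloneqq Q^{-1}(A)$ and
$B\coloneqq\{\tau_*\circ Q>\tau\}$ partition $(0,1)$ up to a null set, and $q>0$
almost everywhere on $B$.

\emph{Step 1: The atomic part.}
By Proposition~\ref{prop:arrival} and by Lemma~\ref{lem:quant}\,i) with
$f=\mathbf 1_{B'}$, both $\{T_n\le t_n\}$ and $\{V_n\in B'\}$ differ from $B'$ by
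sets whose expected measure tends to zero. Further,
$\nu_n|_A=(Q_n)_\#(\lambda|_{\{V_n\in B'\}})$, and $g=Q_n$ on $\{T_n\le t_n\}$.
This gives the claim on $M_n$ and $\E\,\TV(g_\#(\lambda|_{B'}),\nu_n|_A)\to0$.
It remains to compare $g_\#(\lambda|_B)$ with
$Q_\#(\lambda|_B)=\nu|_{\R\setminus A}$.

\emph{Step 2: The slope on $B$.} We show that
\begin{equation}\label{eq:slope}
 \mathbf 1_B\,(g-Q)\pto0,\qquad \mathbf 1_B\,(q-g')_+\pto0 .
\end{equation}
We keep $a_n=k_n/n$ and $H_0$ from the previous proof, but now apply
Lemma~\ref{lem:quant} with $b_n=t_n^{-1/2}$. Fix $L>1$. Let $s\in B$ move right.
Then $T_n(s)>t_n$ w.h.p., and we set $H\coloneqq s-R_n(g(s))>0$. We claim that
w.h.p.
\begin{equation}\label{eq:scales}
 a_n<H,\qquad LH\le b_n,\qquad LH<H_0 .
\end{equation}
If $H\le a_n$, then $2(T_n(s)-t_n)$ is bounded by the integral in
\eqref{eq:inner}. This has vanishing probability, since
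$(T_n(s)-t_n)/\log n\pto\tau_*(Q(s))-\tau>0$. Next, \eqref{eq:implicit} gives
\[
 2t_nH\le Q_n(s)-Q_0(s).
\]
Hence $H=O_p(1/t_n)$, which yields the second inequality. If the first two
inequalities hold and $H_0\le LH$, then $Q_0(s)\ge Q_n(s-LH)$, and therefore
$2t_n\le D(LH)/H\le L(q(s)+\varepsilon_n)$. This also has vanishing probability,
so \eqref{eq:scales} is proved.

Under \eqref{eq:scales}, all $y$ with $H<s-R_n(y)\le LH$ lie between $Q_0(s)$ and
$g(s)$. By \eqref{eq:deriv} and \eqref{eq:stieltjes},
\[
 g'(s)\ge H\int_{(H,LH]}\frac{\d D(h)}{h^2}
 =H\Bigl[\frac{D(h)}{h^2}\Bigr]_H^{LH}+2H\int_H^{LH}\frac{D(h)}{h^3}\,\d h
 \ge q(s)\Bigl(1-\frac1L\Bigr)-3\varepsilon_n .
\]
Moreover, $0\le Q_n(s)-g(s)\le D(H)\le b_n(q(s)+\varepsilon_n)$. As $L$ is
arbitrary, \eqref{eq:slope} follows.

\emph{Step 3: Convergence of the densities.}
Let $f_n$ be the density \eqref{eq:cov} for $E=B\cap\{0<g'<\infty\}$, and let $f$
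be the density of $Q_\#(\lambda|_B)$, again given by \eqref{eq:cov}. Then
$f_n\,\d x\le g_\#(\lambda|_B)$ and $\int f_n\le\lambda(B)=\int f$.
For $0\le\varphi\in C_c(\R)$, Fatou's lemma and \eqref{eq:slope} give
\[
 \liminf_{n\to\infty}\E\int_\R\varphi\sqrt{f_n}\,\d x
 =\liminf_{n\to\infty}\E\int_B\varphi(g)\sqrt{g'}\,\d s
 \ge\int_B\varphi(Q)\sqrt q\,\d s=\int_\R\varphi\sqrt f\,\d x .
\]
Since $\|\sqrt{f_n}\|_{L_2}\le1$, we may let $\varphi\to\sqrt f$ in $L_2(\R)$ and
get $\liminf\E\int\sqrt{ff_n}\ge\lambda(B)$. Thus
$\E\|\sqrt{f_n}-\sqrt f\|_{L_2}^2\to0$, and $\E\|f_n-f\|_{L_1}\to0$ by the
Cauchy--Schwarz inequality. The remainder $g_\#(\lambda|_B)-f_n\,\d x$ is a
nonnegative measure of mass $\int(f-f_n)$, which tends to zero in expectation.
\qed
\end{proof}

Kernel density estimators are $L_1$-consistent for all densities exactly if their
bandwidths fulfill $h_n\to0$ and $nh_n\to\infty$, see \cite{Dev}. The counterpart
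for the flow is as follows.

\begin{corollary}\label{cor:consistent}
Let $t_n>0$ be deterministic. Then $\E\,\TV(\gamma_n(t_n),\nu)\to0$ for all
$\mu_0\in\P_2(\R)$ and all absolutely continuous $\nu\in\P_2(\R)$ if and only if
$t_n\to\infty$ and $t_n/\log n\to0$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with $\tau=0$. If $t_n\le C$ along a
subsequence, take $\mu_0=\delta_0$ and $\nu$ supported outside $[-2C,2C]$. All
speeds are at most $2$, so the distance equals one along this subsequence.
If $t_n\ge\tau\log n$ along a subsequence for some $\tau>0$, take a uniform
distribution $\nu$ with density larger than $1/(2\tau)$. Along this subsequence,
$\E\,\TV(\gamma_n(t_n),\nu)\ge\E M_n(t_n)\ge\E M_n(\tau\log n)\to1$. \qed
\end{proof}

%======================================================================
\section{Growth of a Single Atom}\label{sec:window}

We now follow one data point through its transition. Let $x=Q(u)$, where
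\begin{equation}\label{eq:regular}
 Q\text{ is differentiable at }u,\quad q(u)>0,\quad
 Q_0\text{ is continuous at }u,\quad Q_0(u)<Q(u).
\end{equation}
Up to reflection, this covers $\nu$-almost every $x$ with $\rho(x)<\infty$ and
$R_0(x)\ne R(x)$. The correct centering is the deterministic time
\[
 c_n(x)\coloneqq\int_{Q_0(u)}^{Q(u-1/n)}\frac{\d y}{2(u-R(y))},
\]
at which the $u$-quantile of the flow towards $\nu$ reaches $Q(u-1/n)$.
Integration by parts as in \eqref{eq:middle} shows that
$c_n(x)/\log n\to1/(2\rho(x))$.

\begin{theorem}\label{thm:window}
Assume \eqref{eq:regular}. Let $X_1=x$ be fixed and let $X_2,\dots,X_n$ be
independent samples from $\nu$. For $z\in\R$, put
$t_n\coloneqq c_n(x)+z/(2\rho(x))$. Then, for every $m\in[0,1)$,
\[
 \lim_{n\to\infty}\Prob\Bigl(\gamma_n(t_n)(\{x\})>\frac mn\Bigr)
 =\frac1{\Gamma(1-m)}\int_{e^{-z}}^\infty w^{-m}e^{-w}\,\d w .
\]
In particular, the probability that $\gamma_n(t_n)$ has an atom at $x$ tends to
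$\exp(-e^{-z})$.
\end{theorem}

\begin{proof}
We have $U_1=u$ and write $q=q(u)=1/\rho(x)$. Almost surely, no other sample
equals $x$. If $j_n$ samples lie to the left of $x$, the labels which end at $x$
are $s_\theta\coloneqq(j_n+\theta)/n$, $\theta\in(0,1)$. They tend to $u$, so with
probability tending to one all of them move right. Let
\[
 N(h)\coloneqq\#\{2\le i\le n:u-h<U_i<u\},\qquad h(y)\coloneqq u-R(y).
\]
The variable $N(h)$ is binomial with parameters $n-1$ and $h$. For $y<x$, we have
$h(y)>0$ and $n(s_\theta-R_n(y))=\theta+N(h(y))$. Thus $2T_n(s_\theta)$ equals
\[
 I_n(\theta)\coloneqq\int_{Q_0(s_\theta)}^x\frac{n\,\d y}{\theta+N(h(y))} .
\]
We study this integral for fixed $\theta\in(0,1]$. Replacing its lower limit by
$Q_0(u)$ causes an error which tends to zero in probability. Indeed,
$Q_0(s_\theta)\to Q_0(u)$, and the supremum of the integrand over
$y\le(Q_0(u)+x)/2$ is bounded in probability. We fix $L>1$ and split both
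$I_n(\theta)$ and $2c_n(x)$ at $y_L\coloneqq Q(u-L/n)$.

\emph{Step 1: The far part.} For $nh\ge1$, we have
$\E(nh-\theta-N(h))^2\le2nh$. The binomial estimate
$\E[(N(h)+1)^{-1}(N(h)+2)^{-1}]\le(nh)^{-2}$ shows that
$\E(\theta+N(h))^{-2}\le C_\theta(nh)^{-2}$. By the Cauchy--Schwarz inequality,
\[
 \E\Bigl|\frac n{\theta+N(h)}-\frac1h\Bigr|\le C_\theta\,n^{-1/2}h^{-3/2}.
\]
Since $Q$ is differentiable at $u$, the set $\{y\in[Q_0(u),x):h(y)\le h\}$ has
length at most $Ch$ for all $h>0$. Further, $h(y)>L/n$ for $y<y_L$. Integration by
parts yields
\begin{equation}\label{eq:far}
 \E\int_{Q_0(u)}^{y_L}\Bigl|\frac n{\theta+N(h(y))}-\frac1{h(y)}\Bigr|\,\d y
 \le C'L^{-1/2},
\end{equation}
where $C'$ does not depend on $n$ or $L$.

\emph{Step 2: The near part.} The functions
$\Delta_n(r)\coloneqq n(Q(u)-Q(u-r/n))$ converge to $qr$ uniformly on $[0,L]$. As
in \eqref{eq:stieltjes}, the remaining parts of $I_n(\theta)$ and $2c_n(x)$ are
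\[
 \int_{(0,L]}\frac{\d\Delta_n(r)}{\theta+N(r/n)}
 \qquad\text{and}\qquad
 \int_{(1,L]}\frac{\d\Delta_n(r)}r .
\]
Both integrands are monotone and bounded by $1/\theta$, so $\d\Delta_n$ can be
replaced by $q\,\d r$ up to a deterministic error $o(1)$. On $[0,L]$, the process
$N(\cdot/n)$ converges in law to a Poisson process $\Pi$ of rate one. Hence the
difference of the two integrals converges in law to $qZ_L$, where
\[
 Z_L\coloneqq\int_0^L\frac{\d r}{\theta+\Pi(r)}-\log L .
\]

\emph{Step 3: The limit $L\to\infty$.} Let $E_0,E_1,\dots$ be the holding times
of $\Pi$. Almost surely, $\sum_k(E_k-1)/(\theta+k)$ converges, $E_k/k\to0$ and
$\Pi(L)/L\to1$. Therefore $Z_L$ converges almost surely to
\[
 Z\coloneqq\lim_{j\to\infty}\Bigl(\sum_{k=0}^{j-1}\frac{E_k}{\theta+k}-\log j\Bigr),
 \qquad
 \E e^{\mathrm i\xi Z}
 =\lim_{j\to\infty}j^{-\mathrm i\xi}\prod_{k=0}^{j-1}
 \frac{\theta+k}{\theta+k-\mathrm i\xi}
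 =\frac{\Gamma(\theta-\mathrm i\xi)}{\Gamma(\theta)} .
\]
So $Z$ has the law of $-\log W_\theta$, where $W_\theta$ has the density
$w^{\theta-1}e^{-w}/\Gamma(\theta)$ on $(0,\infty)$. This is the classical gamma
limit of a birth process with immigration, cf.~\cite{Tav}. Since \eqref{eq:far} is
uniform in $n$, it follows that $(I_n(\theta)-2c_n(x))/q$ converges in law to
$-\log W_\theta$. That is,
\[
 \Prob(I_n(\theta)\le2t_n)\to\Prob(W_\theta\ge e^{-z}).
\]

\emph{Step 4: The mass of the atom.} By Lemma~\ref{lem:flow}\,i),
$\Theta_n\coloneqq n\gamma_n(t_n)(\{x\})$ is the measure of
$\{\theta\in(0,1):I_n(\theta)\le2t_n\}$. With probability tending to one, $I_n$ is
nonincreasing on $(0,1]$. On this event, for $0<\theta<1-m$,
\[
 I_n(\theta)\le2t_n\ \Longrightarrow\ \Theta_n>m\ \Longrightarrow\ I_n(1-m)\le2t_n .
\]
Letting first $n\to\infty$ and then $\theta\uparrow1-m$ proves the assertion. \qed
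\end{proof}

%======================================================================
\section{Optimal Early Stopping}\label{sec:rate}

In this section, $\nu$ is supported on a compact interval $I$, on which it has a
Lipschitz density with minimum $\rho_->0$ and maximum $\rho_+$. The flow starts at
$\mu_0=\delta_{x_0}$ with $x_0\in I$. Then $R\colon I\to[0,1]$ is bijective, and
$q$ is Lipschitz with values in $[1/\rho_+,1/\rho_-]$. Constants do not depend on
$n$, $t$ or the label, and $a\asymp b$ means that $a/b$ lies between two positive
constants.

Let $\ell\coloneqq C_0\log n/n$. Let $\Omega_n$ be the event that, for every
interval in $[0,1]$, the fraction of $U_1,\dots,U_n$ in it differs from its length
$h$ by at most $\frac14\sqrt{\ell\max\{h,\ell\}}$. Bernstein's inequality and a
union bound over the intervals with end points in $\frac1n\mathbb Z$ give
$\Prob(\Omega_n)\ge1-n^{-2}$ for a large absolute constant $C_0$. We take $n$ so
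large that $4/n\le\ell\le1$.

For a label $s$ and $t>0$, we put $u_0\coloneqq R(x_0)$ and
\[
 v\coloneqq V_n(s),\quad w\coloneqq R(g_t(s)),\quad
 r_0\coloneqq|v-u_0|,\quad r\coloneqq|v-w|,\quad r_*\coloneqq r_0\,e^{-2t/q(v)} .
\]
Thus $r$ is the $\nu$-mass which the label still has to cross.

\begin{lemma}\label{lem:rate}
On $\Omega_n$, the following holds for all $t>0$ and labels $s$ moving right.
\\
{\rm i)} If $r\ge\ell$, then $|2t-\Psi(v,r)|\le C\sqrt{\ell/r}$, where
$\Psi(v,r)\coloneqq\int_r^{v-u_0}q(v-h)\,\d h/h$.
\\
{\rm ii)} $\max\{r,\ell\}\asymp\max\{r_*,\ell\}$.
\\
{\rm iii)} $(1-w'(s))_+\le C\bigl((1+t)e^{-2t\rho_-}+\sqrt{\ell/r_*}\bigr)$ for
almost every $s$.
\\
By reflection, {\rm ii)} and {\rm iii)} also hold for labels moving left.
\end{lemma}

\begin{proof}
Let $\sigma(h)\coloneqq s-G_n(v-h)$. The substitution $y=Q(v-h)$ in
Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:masscoord}
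 2\min\{t,T_n(s)\}=\int_r^{r_0}\frac{q(v-h)}{\sigma(h)}\,\d h .
\end{equation}
Since $|s-G_n(v)|\le1/n$, we have on $\Omega_n$
\begin{equation}\label{eq:sigma}
 |\sigma(h)-h|\le\tfrac12\sqrt{\ell h},\qquad
 |1/\sigma(h)-1/h|\le\sqrt\ell\,h^{-3/2}\qquad\text{for }\ell\le h\le r_0 .
\end{equation}

i) If $r\ge\ell$, then $t<T_n(s)$, and we insert \eqref{eq:sigma} into
\eqref{eq:masscoord}.

ii) As $q$ is Lipschitz, $\Psi(v,r)=q(v)\log(r_0/r)+O(1)$. For $r\ge\ell$, part i)
thus gives $r\asymp r_*$. For $r<\ell$, we have to show $r_*\le C\ell$. This is
clear if $r_0\le\ell$. Otherwise we restrict the integral in \eqref{eq:masscoord}
to $[\ell,r_0]$ and get $2t\ge q(v)\log(r_0/\ell)-C$, as required.

iii) For $r<\ell$, the bound follows from $w'\ge0$ and $r_*\le C\ell$. Let
$r\ge\ell$ and $\delta\coloneqq\frac12\sqrt{\ell/r}$. We have
$w'=g_t'/q(v-r)$ and $q(v-h)/q(v-r)\ge1-Ch$ for $h\ge r$. By \eqref{eq:deriv} and
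\eqref{eq:sigma},
\[
 w'(s)\ge\frac{1-\delta}{(1+\delta)^2}\;r\int_r^{r_0}\frac{q(v-h)}{q(v-r)}\frac{\d h}{h^2}
 \ge1-3\delta-\frac r{r_0}-Cr\log\frac{r_0}r .
\]
The claim follows from $r\asymp r_*$ and $r\le r/r_0\asymp e^{-2t/q(v)}$. \qed
\end{proof}

The flow thus behaves like a density estimator with local bandwidth
$e^{-2t\rho(x)}$. Its bias is largest where $\rho$ is smallest, and its noise is
largest where $\rho$ is largest. Both effects determine the rate.

\begin{theorem}\label{thm:rate}
Under the assumptions of this section, let $t_n>0$ and
$t_n/\log n\to\tau\in[0,\infty]$. Then
\[
 \E\,\TV(\gamma_n(t_n),\nu)=n^{-\alpha(\tau)+o(1)},\qquad
 \alpha(\tau)\coloneqq\min\bigl\{2\tau\rho_-,\ (\tfrac12-\tau\rho_+)_+\bigr\}.
\]
In particular, with $\kappa\coloneqq\rho_+/\rho_-$,
\[
 \inf_{t>0}\E\,\TV(\gamma_n(t),\nu)=n^{-1/(2+\kappa)+o(1)},
\]
and this exponent is attained for $t_n=\log n/(4\rho_-+2\rho_+)$.
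\end{theorem}

\begin{proof}
We write $t=t_n$ and $Y\coloneqq\TV(\gamma_n(t),\nu)=\TV(w_\#\lambda,\lambda)$.

\emph{Step 1: Upper bound.} Let $f$ be the density \eqref{eq:cov} for the function
$w$ and $E=\{0<w'<\infty\}$. Then
$Y\le1-\int_0^1\min\{f,1\}=\int_0^1(1-w'(s))_+\,\d s$.
Since $V_n(s)$ is uniform for a random label, $\E\int_0^1r_0^{-1/2}\,\d s\le4$.
Lemma~\ref{lem:rate}\,iii) gives
\[
 \E Y\le C\bigl((1+t)e^{-2t\rho_-}+\sqrt\ell\,e^{t\rho_+}\bigr)+n^{-2}.
\]
Together with $Y\le1$, this shows $\E Y\le n^{-\alpha(\tau)+o(1)}$.

For the lower bound, note that the samples are almost surely distinct. By
Lemma~\ref{lem:flow}\,i), all atoms of $\gamma_n(t)$ have mass at most $1/n$, so
$|R_{\gamma_n(t)}(g_t(s))-s|\le1/n$ for every label. For labels $s$ and
$s_0<\dots<s_N$, we obtain
\begin{align}
 Y&\ge|w(s)-s|-\tfrac1n,\label{eq:low1}\\
 2Y&\ge\sum_{j=1}^N\Bigl(\bigl|w(s_j)-w(s_{j-1})-(s_j-s_{j-1})\bigr|-\tfrac2n\Bigr).
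 \label{eq:low2}
\end{align}
On $\Omega_n$ we also have $|v-s|\le\sqrt\ell$. Below, $n$ is always sufficiently
large.

\emph{Step 2: Lower bound if $2\tau\rho_-\le(\frac12-\tau\rho_+)_+$.}
Here $\alpha(\tau)=2\tau\rho_-\le\frac13$. Let $0<\varepsilon<\frac16$ and fix an
irrational $s\ne u_0$ with $2\tau/q(s)<\alpha(\tau)+\varepsilon$. On $\Omega_n$, we
have $r_*\ge n^{-\alpha(\tau)-\varepsilon}$, which is of larger order than
$\sqrt\ell$. Lemma~\ref{lem:rate}\,ii) gives $r\asymp r_*$, and \eqref{eq:low1}
gives $Y\ge r-\sqrt\ell-1/n\ge c\,n^{-\alpha(\tau)-\varepsilon}$.

\emph{Step 3: Lower bound if $2\tau\rho_->(\frac12-\tau\rho_+)_+$.}
Here $\beta\coloneqq\min\{2\tau\rho_+,1\}>\frac13$ and
$\alpha(\tau)=(1-\beta)/2$. We show that the flow reproduces the fluctuations of
the sample on scales slightly above $n^{-\beta}$. Let $\varepsilon>0$ with
$6\varepsilon<3\beta-1$ and $4\varepsilon<\beta$. Choose a compact interval
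$J\subset(0,1)\setminus\{u_0\}$ of positive length on which
$2\tau/q>\beta-\varepsilon$. By reflection, we may assume that $J$ lies to the
right of $u_0$. On $\Omega_n$, all labels in $J$ move right, $r_0$ is bounded
below, and Lemma~\ref{lem:rate}\,ii) yields
\begin{equation}\label{eq:rupper}
 r(s)\le n^{-\beta+\varepsilon},\qquad s\in J .
\end{equation}
Take irrational labels $s_0<\dots<s_N$ in $J$ with constant spacing
$L\coloneqq\lceil n^{1-\beta+4\varepsilon}\rceil/n$ and $N\asymp1/L$. We claim
that, uniformly in $j$ and on $\Omega_n$,
\begin{equation}\label{eq:rdiff}
 |r(s_j)-r(s_{j-1})|=o\bigl(\sqrt{L/n}\bigr),
 \qquad\text{where }\sqrt{L/n}\asymp n^{-(1+\beta)/2+2\varepsilon}.
\end{equation}
For $\beta=1$, this follows from \eqref{eq:rupper}. For $\beta<1$, we have
$r_*\ge n^{-\beta-o(1)}$ on $J$, hence $r\ge n^{-\beta-o(1)}\ge\ell$ by
Lemma~\ref{lem:rate}\,ii). Let $(v,r)$ and $(\tilde v,\tilde r)$ belong to
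$s_{j-1}$ and $s_j$. The interval $(v,\tilde v]$ contains the fraction $L\ge\ell$
of the $U_i$, so $\tilde v-v\le2L$ on $\Omega_n$. Since $q$ is Lipschitz and $r_0$
is bounded below,
\[
 |\Psi(v,\tilde r)-\Psi(\tilde v,\tilde r)|\le CL\log n,
 \qquad
 |\Psi(v,r)-\Psi(v,\tilde r)|\ge|\log(r/\tilde r)|/\rho_+ .
\]
By Lemma~\ref{lem:rate}\,i),
$|\Psi(v,r)-\Psi(\tilde v,\tilde r)|\le n^{(\beta-1)/2+o(1)}$. With
\eqref{eq:rupper}, we conclude that
\[
 |r-\tilde r|\le n^{-\beta+\varepsilon}\,|\log(r/\tilde r)|
 \le n^{-2\beta+5\varepsilon+o(1)}+n^{-(1+\beta)/2+\varepsilon+o(1)} .
\]
As $6\varepsilon<3\beta-1$, this proves \eqref{eq:rdiff}.

Each increment $V_n(s_j)-V_n(s_{j-1})$ has the law of $S_{nL}/S_{n+1}$, with $S_k$
as in Lemma~\ref{lem:quant}. Since $nL\to\infty$ and $L\to0$, the variable
$\sqrt{n/L}\,(S_{nL}/S_{n+1}-L)$ is asymptotically standard normal. Thus, for all $j$,
\[
 \E\bigl[\mathbf 1_{\Omega_n}|V_n(s_j)-V_n(s_{j-1})-L|\bigr]\ge\tfrac12\sqrt{L/n}.
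\]
We insert $w=v-r$ into \eqref{eq:low2} and use \eqref{eq:rdiff} and
$1/n=o(\sqrt{L/n})$. This gives
$\E Y\ge cN\sqrt{L/n}\asymp n^{-\alpha(\tau)-2\varepsilon}$.

\emph{Step 4: Optimization.} Letting $\varepsilon\downarrow0$ in Steps 2 and 3
proves the first assertion. The function $\alpha$ attains its maximum
$1/(2+\kappa)$ at $\tau=1/(4\rho_-+2\rho_+)$. Choose times $t_n$ which realize the
infimum up to a factor two. Every subsequence has a further subsequence along which
$t_n/\log n$ converges in $[0,\infty]$, and the above estimates apply along it.
This gives the second assertion. \qed
\end{proof}

\begin{remark}
A histogram with bin width of order $n^{-1/3}$ has error $O(n^{-1/3})$ for every
density in Theorem~\ref{thm:rate}. The flow reaches the exponent $\frac13$ only
for the uniform distribution. The lower bound holds for each individual target,
including analytic ones.
\end{remark}

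%======================================================================
\section{Examples}\label{sec:ex}

\subsection{Uniform Target}
Let $\mu_0=\delta_{-1}$ as in \cite{HBGS}, and let $\nu$ be uniform on $[0,1]$.
Then $\tau_*=\frac12$ almost everywhere. By Theorem~\ref{thm:main}, the measure
$\gamma_n(\tau\log n)$ is close in total variation to $\nu$ for $0<\tau<\frac12$
and to $\nu_n$ for $\tau>\frac12$. The critical value is covered by
Theorem~\ref{thm:window}, with
\[
 c_n(x)=\tfrac12\bigl(\log n+\log x+\tfrac1x\bigr).
\]
This function decreases on $(0,1)$, so data points far from the starting point
tend to be copied first. We have $\E M_n(t)=\E[n\gamma_n(t)(\{X_1\})]$.
Integrating Theorem~\ref{thm:window} over $m$ and $x$ gives, by dominated
convergence,
\[
 \lim_{n\to\infty}\E M_n\Bigl(\frac{\log n+z}2\Bigr)
 =\int_0^1\int_0^1\Prob\bigl(W_\theta\ge x\,e^{1/x-z}\bigr)\,\d\theta\,\d x .
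\]
This profile increases from $0$ to $1$. For large samples, it takes the place of the
function $1-\frac1{2t}$.

The example also shows that $x_0\in I$ is needed in Theorem~\ref{thm:rate}.
At time $t$, the labels $s<\frac1{2t}$ have not yet entered $[0,1]$, while
$\E M_n(\log n)\to1$. Hence
$\inf_{t>0}\E\,\TV(\gamma_n(t),\nu)\ge1/(2\log n)$ for large $n$.

\subsection{Gaussian Target}
Let $\nu$ be the standard normal distribution, $\mu_0=\delta_0$ and
$\tau_0\coloneqq\sqrt{\pi/2}$. For $0<\tau\le\tau_0$, the measure
$\gamma_n(\tau\log n)$ converges to $\nu$ in total variation. For $\tau>\tau_0$,
it consists asymptotically of the data in $|x|<\sqrt{2\log(\tau/\tau_0)}$ and of the
two Gaussian tails outside this interval. The memorized mass tends to
$\operatorname{erf}\bigl(\sqrt{\log(\tau/\tau_0)}\bigr)$.
For $\mu_0=\nu$, the same holds with $\tau_0/2$ in place of $\tau_0$. Starting at
the true distribution therefore halves the time until the data are copied.

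\subsection{Singular Target}
Let $\nu$ be singular, for instance the Cantor measure. Then $\tau_*=0$ holds
$\nu$-almost everywhere. Hence $\E\,\TV(\gamma_n(\tau\log n),\nu_n)\to0$ for every
$\tau>0$ and every $\mu_0$.

%======================================================================
\section{Conclusions}\label{sec:conc}

On the line, the MMD flow with negative distance kernel recovers the density
behind its data and then copies the data along the superlevel sets of this
density. The copying takes place on the time scale $\log n$, and after centering
and scaling its local law depends neither on the target nor on the initial measure.
Early stopping is universally consistent, but its rate is limited by the ratio of
the extreme values of the density. Theorem~\ref{thm:rate} determines only the
exponent of this rate, and the subpolynomial factor remains open. All our proofs
use the order of the real line and continuous time. They do not cover higher
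dimensions, sliced flows \cite{HWAH} or time discretizations.

\end{document}
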